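# AN ELEMENTARY PROOF OF THE WEIGHTED NULL SPACE PROPERTY FOR GAUSSIAN MEASUREMENTS WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ravazzi and Magli bounded the number of Gaussian measurements sufficient for the weighted null space property on a fixed support. Known proofs of bounds of this form rely on Gordon's escape theorem. We give a short, self-contained proof that uses no comparison inequality, concentration of measure, Gaussian width or net. It is a union bound over the vertices of a polytope.

The two constants left unspecified in their theorem can be taken to be $c_1=1/4$ and $c_2=21/\lambda$, where $\lambda$ is the smallest weight outside the support estimate. An example shows that some dependence on the weights is necessary.

***Index Terms*—** Compressed sensing, Gaussian matrices, null space property, side information, weighted $\ell_1$ minimization.

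## 1. INTRODUCTION

Compressed sensing reconstructs a sparse vector $x^\star\in\mathbb R^n$ from $m<n$ linear measurements $Ax^\star$. If a similar signal is known, it can be used to choose weights for $\ell_1$ minimization. Ravazzi and Magli [1] obtain such weights from a Laplace mixture model. Their main result, [1, Theorem 2], says how many Gaussian measurements ensure the corresponding null space property (NSP) on a fixed support.

For its proof, [1] refers to adaptations of earlier arguments, among them that of Rudelson and Vershynin [2]. The closest complete proof we know is by Mansour and Saab [3, Theorem 13], for weights taking two values. One estimates the Gaussian width of the set of bad directions and applies Gordon's escape theorem [4]. The recent text [5, Sec. 15.2.1] takes the same route for the unweighted NSP. The difficulty lies in Gordon's theorem, whose usual proof needs both a min-max comparison inequality and Gaussian concentration.

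In this paper, we avoid that theorem. If a bad null vector exists, then a worst one uses exactly $m+1$ columns of $A$, and no further column can improve it. For a fixed set of columns, the first fact concerns a uniform point on a sphere and the second concerns independent normal variables. A union bound finishes the proof.

Multiplying a feasibility probability by an optimality probability and summing over bases is a classical idea in the average-case analysis of linear programming [6]. Our two factors also correspond to the internal and external angles of the face-counting method [7, 8], applied to weighted and partial $\ell_1$ minimization in [9, 10]. The second is a variant of the external angle of the cross-polytope [11]. A related approach to the unweighted NSP uses Rice's formula [12]. We need no result from these works. Our contribution is to apply the idea to the ratio of an $\ell_1$ norm and a Euclidean norm on complementary coordinates, where each factor takes only a few lines to bound.

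## 2. NULL VECTORS OF GAUSSIAN MATRICES VIA VERTEX COUNTING

A Gaussian matrix or vector has i.i.d. $N(0,1)$ entries. We write $A_i$ for a column of $A$ and $A_I$ for the submatrix with columns in $I$.

**Proposition 1.** *Let $A\in\mathbb R^{m\times n}$ be Gaussian, let $\rho\ge0$, and fix $U\subset[n]$ with $1\le u=|U|\le m<n$. Put $V=U^c$, $d=m-u+1$ and $\ell=\ln(en/d)$. Then*

$$
\mathbb P\big(\exists\,x\in\operatorname{Ker}(A)\setminus\{0\}:\ \|x_V\|_1\le\rho\|x_U\|_2\big)\le\left(\frac{9\rho\sqrt{m\ell}}{d}\right)^{d}. \tag{1}
$$

### 2.1. Reduction to $m+1$ columns

Almost surely any $m$ columns of $A$ are independent, and we assume this throughout. Thus every nonzero null vector has at least $m+1$ nonzero entries.

Take $J\subset V$ with $|J|=d$, so that $I=U\cup J$ has $m+1$ elements. The kernel of $A_I$ is spanned by a unit vector $h\in\mathbb R^I$ with no zero entry. Define $z\in\mathbb R^I$ by

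$$
z_J=\operatorname{sign}(h_J),\qquad z_U=-\frac{\|h_J\|_1}{\|h_U\|_2^2}\,h_U .
$$

Then $\|z\|_2\ge\sqrt d$ and $z\perp h$, so $A_I^\top y=z$ has a unique solution $y\in\mathbb R^m$. Call $J$ *critical* if

$$
\text{(a)}\ \ \|h_J\|_1\le\rho\|h_U\|_2,\qquad\qquad \text{(b)}\ \ |\langle y,A_i\rangle|\le1\ \text{ for all } i\notin I .
$$

Neither condition depends on the sign of $h$.

**Lemma 1.** *If the event in (1) occurs, then some $J$ is critical.*

*Proof.* Since $u\le m$, the function $\|x_V\|_1$ is a norm on $\operatorname{Ker}(A)$. Its unit ball $P$ is a polytope. Let $\bar x$ be a vertex of $P$ that maximizes the convex function $\|x_U\|_2$. Then $\|\bar x_V\|_1=1$, and $\mu=1/\|\bar x_U\|_2\le\rho$ by hypothesis.

Let $J$ be the support of $\bar x_V$, so that $|J|\ge d$. If $|J|>d$, the $m+1$ equations $Af=0$ and $\langle\operatorname{sign}(\bar x_J),f_J\rangle=0$ have a nonzero solution supported on $U\cup J$. Then $\bar x\pm sf\in P$ for small $s$, which is impossible at a vertex. Hence $|J|=d$. We may take $h=\bar x_I/\|\bar x\|_2$, and (a) holds.

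The function $F(x)=\|x_V\|_1-\mu\|x_U\|_2$ is nonnegative on $\operatorname{Ker}(A)$ and vanishes at $\bar x$. Its gradient at $\bar x$ in the coordinates $I$ is $z$. For $i\notin I$, choose $f\in\operatorname{Ker}(A)$ supported on $I\cup\{i\}$ with $f_i=\pm1$. Then

$$
0\le\frac{\mathrm d}{\mathrm ds}F(\bar x+sf)\Big|_{s=0^+}=1+\langle z,f_I\rangle=1+\langle y,A_If_I\rangle=1\mp\langle y,A_i\rangle ,
$$

which is (b). ∎

### 2.2. Probability of a critical set

**Lemma 2.** *Let $M\in\mathbb R^{m\times(m+1)}$ be Gaussian, and let $h$ be a unit null vector of $M$ with random sign. Let $\xi(h)$ be a unit vector orthogonal to $h$, depending measurably on $h$ alone, and define $v$ by $M^\top v=\xi(h)$. Then $h$ is uniform on the sphere, $R=1/\|v\|_2$ is independent of $h$, and $\mathbb P(R>r)=e^{-r^2/2}$ for $r\ge0$.*

*Proof.* By rotation invariance we may write $M=GO$ and $h=O^\top h_0$, where $(G,h_0)$ has the law of $(M,h)$ and $O$ is an independent uniform orthogonal matrix. So $h$ is uniform and independent of $(G,h_0)$.

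Given $G,h_0,h$, the matrix $O$ is uniform among the orthogonal matrices sending $h$ to $h_0$. Hence $G^\top v=O\xi(h)$ is uniform on the unit sphere of $h_0^\perp$. The conditional law of $v$ given $h$ therefore depends neither on $h$ nor on the function $\xi$.

To identify the law of $R$, choose $\xi(h)$ proportional to $(h_2,-h_1,0,\dots,0)$. Then $v$ is parallel to a unit normal $\nu$ of the last $m-1$ columns of $M$. The identity $\|M^\top v\|_2=1$ becomes $R^2=\langle\nu,M_1\rangle^2+\langle\nu,M_2\rangle^2$. Since $\nu$ is independent of $(M_1,M_2)$, this is a $\chi^2$ variable with two degrees of freedom. ∎

*Proof of Proposition 1.* Let $N=n-u$, and let $p(s)$ be the probability that a standard normal variable exceeds $s$ in absolute value. Let $\gamma=0.797\ldots$ be twice the standard normal density at zero.

Fix $J$ and apply Lemma 2 with $M=A_I$ and $\xi=z/\|z\|_2$. With $t=R/\sqrt d$, we have $\|y\|_2=\|z\|_2/R\ge1/t$. Given $A_I$, the $N-d$ variables in (b) are independent $N(0,\|y\|_2^2)$. Since $t$ is independent of $h$,

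$$
\mathbb P(J\text{ is critical})\le\mathbb P(\text{a})\cdot\mathbb E\,(1-p(t))^{N-d}. \tag{2}
$$

*First factor.* Condition (a) is homogeneous, so we may replace $h$ by a Gaussian vector $g\in\mathbb R^I$. The density of $g_J$ is at most $(\gamma/2)^d$, and an $\ell_1$ ball of radius $r$ in $\mathbb R^d$ has volume $(2r)^d/d!$. Also, by the AM–GM inequality,

$$
\mathbb E\|g_U\|_2^{2d}=u(u+2)\cdots(u+2d-2)\le(u+d-1)^d=m^d .
$$

Conditioning on $g_U$ and using Cauchy–Schwarz gives

$$
\mathbb P(\text{a})\le\frac{(\gamma\rho)^d}{d!}\,\mathbb E\|g_U\|_2^d\le\frac{(\gamma\rho\sqrt m)^d}{d!}. \tag{3}
$$

*Second factor.* We use the classical bound $p(s)\ge\gamma e^{-s^2/2}/(1+s)$ for $s\ge0$. It holds because the difference of the two sides vanishes at infinity and has derivative $-\gamma s e^{-s^2/2}/(1+s)^2\le0$.

By Lemma 2, $q=e^{-t^2/2}$ has density $d\,q^{d-1}$ on $(0,1)$. The event $t>\sqrt{2\ell}$ has probability $e^{-d\ell}=(d/en)^d\le\binom Nd^{-1}$. Outside this event, $p(t)\ge q/\kappa$, where $\kappa=(1+\sqrt{2\ell})/\gamma>1$. Substituting $q=\kappa s$ and extending the integral to $0\le s\le1$, we get

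$$
\mathbb E\,(1-p(t))^{N-d}\le\binom Nd^{-1}+\kappa^d\int_0^1(1-s)^{N-d}\,d\,s^{d-1}\,\mathrm ds=(1+\kappa^d)\binom Nd^{-1}. \tag{4}
$$

There are $\binom Nd$ sets $J$, so the binomial coefficient cancels in the union bound. By Lemma 1, (2)–(4) and $d!\ge(d/e)^d$, the probability in (1) is at most

$$
(1+\kappa)^d\,\frac{(\gamma\rho\sqrt m)^d}{d!}\le\left(\frac{e\,(\gamma+1+\sqrt{2\ell})\,\rho\sqrt m}{d}\right)^d .
$$

Finally, $\ell\ge1$ and $e(\gamma+1+\sqrt2)<9$. ∎

## 3. RECOVERY WITH SIDE INFORMATION VIA THE WEIGHTED NSP

We use the setting of [1]. Let $1\le k\le K\le n$, $\omega\in[0,1]$ and $\pi\in[0,1]^n$. The vector $\sigma_{n-K}(\pi)$ retains the $n-K$ largest entries of $\pi$ and is zero elsewhere. Its zero set $T$ is the support estimate. For $\Lambda\subset[n]$ with $|\Lambda|\le k$, put

$$
S=(\Lambda\cap T^c)\cup(\Lambda^c\cap T),\qquad \theta_i=\pi_i+(1-\pi_i)\omega,\qquad \lambda=\min_{i\in T^c}\theta_i ,
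$$

with $\lambda=1$ if $T^c$ is empty. Note that $\lambda\ge\omega$. Also $\lambda>0$, because $\pi_i>0$ on $T^c$.

**Definition 1** ([1]). *The matrix $A$ has the non-uniform weighted $(\omega,\pi,K,\Lambda)$-NSP if every $h\in\operatorname{Ker}(A)\setminus\{0\}$ satisfies*

$$
\omega\|h_\Lambda\|_1+(1-\omega)\sum_{i\in S}\pi_i|h_i|<\sum_{i\in\Lambda^c}\theta_i|h_i| . \tag{5}
$$

The next result is [1, Theorem 2] with explicit constants. As required there, they do not depend on $k$, $n$ or $|S|$. They do not depend on $\epsilon$ either.

**Theorem 1.** *Fix $k,K,\omega,\pi,\Lambda$ as above and $0<\epsilon<1$. Set $L=\ln(en/k)$ and*

$$
Q=(1-\omega)^2\sum_{i\in S}\pi_i^2+\omega^2k+\sum_{i\in\Lambda\cap T^c}2\pi_i\omega(1-\omega).
$$

*A Gaussian matrix $A\in\mathbb R^{m\times n}$ has the non-uniform weighted $(\omega,\pi,K,\Lambda)$-NSP with probability greater than $1-\epsilon$ provided that*

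$$
\frac m{\sqrt{m+1}}\ge\sqrt{k+|S|}+c_1\sqrt{\frac kL}+\sqrt{2\ln\epsilon^{-1}}+c_2\sqrt{QL}, \tag{6}
$$

*where $c_1=1/4$ and $c_2=21/\lambda$.*

*Proof.* If $m\ge n$, the kernel is almost surely trivial, so assume $m<n$. Put $u=k+|S|$, which is less than $m$ by (6). Choose a set $U$ of size $u$ containing $\Lambda\cup S=\Lambda\cup T$.

The left side of (5) is $\sum_i a_i|h_i|$, where $a_i=\omega\mathbf 1_{i\in\Lambda}+(1-\omega)\pi_i\mathbf 1_{i\in S}$. The vector $a$ is supported on $U$, and expanding the squares gives $\|a\|_2^2\le Q$. So the left side is at most $\sqrt Q\,\|h_U\|_2$. The right side is at least $\lambda\|h_{U^c}\|_1$. Failure of the NSP therefore implies the event in (1) with $\rho=\sqrt Q/\lambda$.

Let $\tau=\sqrt m-\sqrt u$. By (6),

$$
\tau\ge\tfrac14\sqrt{k/L}+\sqrt{2\ln\epsilon^{-1}}+21\rho\sqrt L .
$$

Since $d>m-u=\tau(\sqrt m+\sqrt u)$, we have

$$
d>\tau\sqrt m\ge\tau^2\ge2\ln\epsilon^{-1}\qquad\text{and}\qquad d>2\tau\sqrt k\ge\frac{k}{2\sqrt L}.
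$$

As $L\ge1$, the second bound gives $\ell=L+\ln(k/d)\le L+\ln(2\sqrt L)\le2L$. Consequently

$$
\frac{9\rho\sqrt{m\ell}}{d}\le\frac{9\rho\sqrt{2L}}{\tau}\le\frac{9\sqrt2}{21}<e^{-1/2},
$$

where the last step is $162e<441$. By Proposition 1, the failure probability is at most $e^{-d/2}<\epsilon$. ∎

Recovery follows in the usual way. The program in [1] minimizes

$$
W(x)=\omega\|x_T\|_1+\sum_{i\in T^c}\theta_i|x_i|\qquad\text{subject to }Ax=Ax^\star .
$$

**Corollary 1.** *Under the hypotheses of Theorem 1, with probability greater than $1-\epsilon$, every $x^\star$ supported on $\Lambda$ is the unique solution of this program.*

*Proof.* Subtracting $(1-\omega)\sum_{i\in\Lambda^c\cap T}\pi_i|h_i|$ from both sides of (5) gives $W(h_\Lambda)<W(h_{\Lambda^c})$. So every nonzero null vector $h$ satisfies

$$
W(x^\star+h)\ge W(x^\star)-W(h_\Lambda)+W(h_{\Lambda^c})>W(x^\star). \qquad ∎
$$

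## 4. THE CONSTANTS

The statement in [1] does not say whether $c_1,c_2$ may depend on the weights. Such dependence is necessary, whatever proof is used.

**Proposition 2.** *Theorem 1 is false for every pair of universal constants $c_1,c_2$.*

*Proof.* Take $n=m+1$, $k=K=1$, $\omega=0$, $\Lambda=\{2\}$ and $\pi=(0,1,\lambda,\dots,\lambda)$ with $0<\lambda\le1$. Then $T=\{1\}$, $|S|=2$ and $Q=1$. With universal constants, (6) does not involve $\lambda$, and it holds for $\epsilon=1/2$ once $m$ is large. Fix such an $m$.

Almost surely the kernel is spanned by one vector $h$ with $h_2\ne0$, and (5) reads $|h_2|<\lambda\sum_{i\ge3}|h_i|$. The probability of this event tends to zero as $\lambda\to0$. ∎

The dependence is harmless for a sparse reference signal $w$. The weights in [1] have $\omega=\alpha/\beta$ with $0<\alpha<\beta$, and

$$
\pi_i=\Big(1+\omega\,\tfrac{K}{n-K}\,e^{|w_i|(1/\alpha-1/\beta)}\Big)^{-1}.
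$$

Suppose that $w$ has at most $K\le n/2$ nonzero entries. Then $w$ vanishes on $T^c$, so $\lambda\ge1-K/n\ge1/2$ and $c_2\le42$.

Our numerical factor $21$ is larger than the factor $\sqrt2$ obtained from Gordon's theorem for the two-valued weights of [3]. On the other hand, the reduction to (1) needs only $k+|S|\le m<n$. It thus also gives a bound at $m=k+|S|$, where (6) never holds: the failure probability is then at most $9\lambda^{-1}\sqrt{Qm\ln(en)}$.

## 5. CONCLUDING REMARKS

We have proved the Gaussian measurement bound of Ravazzi and Magli for a fixed support, with $c_1=1/4$ and $c_2=21/\lambda$, and have shown that the constants cannot both be independent of the weights. Gordon's theorem and the width estimate are replaced by first-order optimality at a vertex, rotation invariance, the volume of an $\ell_1$ ball and a beta integral.
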